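\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\nsq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Heterogeneous Federated Learning\\ with Dyadic Look-Back Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

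\begin{abstract}
Federated Learning (FL) has to cope with clients whose data differ arbitrarily and of which only $S$ out of $N$ take part in a round.
Generalized Heavy-Ball Momentum (GHBM) was proposed to do so with stateless clients, but its guarantee needs a fixed cyclic order.
We study the more general model in which $p$ groups of clients take turns and each cohort is sampled from the active group. It contains both uniform sampling ($p=1$) and cyclic participation ($p=N/S$).
We propose \emph{Dyadic Look-Back Momentum} (DLM), which has stateless clients and the per-round communication of GHBM.
For smooth non-convex objectives, with $J\ge2$ stochastic gradients of variance $\sigma^2$ per client and round, its expected squared gradient norm after $T$ rounds is of order
\[
\Big(p+\frac{\sqrt N}{S}\Big)\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{SJT}},
\]
once $T$ exceeds a constant multiple of the time needed to see every client.
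Under bounded variance alone, the best previous coefficients of $L\Delta/T$ alongside this noise term were $1+N^{2/3}/S$ for $p=1$ and $N/S$ for general $p$, both with per-client control variates.
We prove that the rate and the condition on $T$ are optimal up to numerical constants among all randomized algorithms, for any number of local steps.
The lower bound also shows that the rate published for GHBM is too small by a factor depending on the participation ratio.
\end{abstract}

\section{Introduction}
In Federated Learning \citep{mcmahan2017} a server trains a model on data held by $N$ clients, contacting a cohort of $S$ of them in each round.
When the clients' objectives differ, the gradient of a cohort can be far from the global gradient.
The standard remedy is to keep one control variate per client \citep{karimireddy2020,cheng2024,crawshaw2024}. This removes the need for any bound on heterogeneity, at the price of storing $N$ vectors of the size of the model.

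\citet{zaccone2025} proposed GHBM to avoid that storage. It corrects local updates with the displacement of the model over the last $\tau$ rounds.
Let $C=S/N$. Their main result (Thm.~4.11) states that, if clients participate in a fixed cyclic order and $\tau=1/C$, then
\begin{equation}\label{eq:claimed}
\frac1T\sum_{t=1}^T\E\nsq{\nabla f(\theta^{t-1})}\lesssim\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NJT}}
\end{equation}
under arbitrary heterogeneity. Here and below, $\lesssim$ and $\asymp$ hide numerical constants only.
Their experiments use uniform sampling, which the theorem does not cover, and they observe that the natural extension would track the gradient of each client.
This leaves two questions. Can stateless clients withstand arbitrary heterogeneity without a cyclic order? What is the best possible rate?

We answer both. The second answer requires a correction: no algorithm satisfies \eqref{eq:claimed} when $T$ counts rounds. The best bound possible in that setting is \eqref{eq:claimed} with $T$ replaced by the number of cycles $CT$.
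Our improvement is therefore measured against this corrected bound and against the best results for stateful methods.

\paragraph{Contributions.}
\begin{itemize}[noitemsep,leftmargin=*]
\item We introduce DLM and prove the rate in the abstract for every period $p$, without logarithmic factors (Theorem~\ref{thm:upper}). The participation and smoothness assumptions are weaker than those of \citet{zaccone2025}. Under uniform sampling with $S\le\sqrt N$, the optimization term is smaller by a factor $N^{1/6}$ than that of SCAFFOLD-M, and by a factor $\sqrt N$ than the corrected cyclic bound.
\item We prove a matching lower bound for all randomized algorithms, including those with client state and local steps (Theorem~\ref{thm:lower}). In particular, we determine the minimax rate under cyclic participation (Corollary~\ref{cor:cyclic}).
\item We show that a new algorithm is needed: under uniform sampling, GHBM has no guarantee independent of heterogeneity, however it is tuned (Proposition~\ref{prop:ghbm}).
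\end{itemize}

\section{Related works}
\paragraph{Control Variates and Momentum in FL.}
SCAFFOLD \citep{karimireddy2020} converges under uniform sampling and arbitrary heterogeneity.
\citet{cheng2024} add momentum and obtain the optimization term $(1+N^{2/3}/S)L\Delta/T$, the best we know of under bounded variance alone.
They reach $1+\sqrt N/S$ with SCAFFOLD-M-VR, which also keeps control variates and further assumes that the loss of every \emph{sample} is smooth.
Classical momentum by itself does not remove the effect of heterogeneity under cyclic participation \citep{zaccone2025limits}.

\paragraph{Structured Participation.}
Our participation model is that of \citet{cho2023}, who analyze FedAvg under bounded heterogeneity.
Amplified SCAFFOLD \citep{crawshaw2024} removes that bound. Its stated coefficient of $L\Delta/T$ in this model is $pN/S$. Their general Corollary~1 gives $N/S$ when applied with sampling probability $pS/N$, and we compare with this better value.
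FedSUM \citep{you2025} allows arbitrary participation. Its coefficient is the largest delay of a client, which is at least of order $N/S$.

\paragraph{Recursive and Tree-Based Estimators.}
Adding up gradient differences is the idea of SARAH, SPIDER and PAGE \citep{nguyen2017,fang2018,li2021page}, which attain the $\sqrt N$ dependence for exact component gradients using repeated full passes. ZeroSARAH \citep{li2021zero} replaces the passes by a table of gradients.
Nested reference points appear in \citet{zhou2018}.
Arranging the differences along a binary tree, with batch sizes that depend on the level, is due to \citet{asi2021} and \citet{arora2023} in private optimization, and goes back to the counters of \citet{dwork2010}.
We borrow this tree. What we add is a cap on the contribution of each client and a choice of block lengths centred at the lag $\sqrt N$. Together they make tables and restarts unnecessary and remove all logarithmic losses.

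\paragraph{Lower Bounds.}
The noise term of our lower bound is due to \citet{arjevani2023}. \citet{patel2022} prove lower bounds for non-convex FL under full participation and for streaming clients.
\citet{peng2026} proved that $\Omega(N+\sqrt N L\Delta/\varepsilon^2)$ gradient calls are needed for finite sums of individually smooth functions.
Our hard instance follows their design: a hidden direction is spread over all components, behind a smooth gate and the radial map of \citet{carmon2020}.
Their theorem counts calls, so a direct application loses a factor $J$ when counting rounds. We give each client a disjoint share of the coordinates, which yields a short proof valid for every $J$.
Alternating the links of a chain between two sets of machines is an idea of \citet{arjevani2015}.

\section{Method}
\subsection{Setup}\label{sec:setup}
There are $N\ge2$ clients, and the objective is
\[
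f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad \theta\in\R^d,\qquad f(\theta^0)-\inf f\le\Delta .
\]
The clients are partitioned into $p$ fixed groups of size $N/p\ge S$, which are active in turn.
The cohort $\mathcal S^t$ of round $t$ consists of $S$ clients of the active group. We write
\[
C=S/N,\qquad q=pS/N\in(0,1],
\]
so $q$ is the fraction of clients selected in one period of $p$ rounds.

In round $t$, each client $i\in\mathcal S^t$ evaluates at most $J$ stochastic gradients $\tilde g_i$.
An \emph{algorithm} chooses each query point as a measurable function of a random seed, the cohorts so far, all answers from earlier rounds, and that client's own earlier answers in the current round.
After $T$ rounds it returns a point $\hat\theta$, which may depend on the whole history. Algorithms are defined in every dimension $d$.
This class includes local steps, control variates and any form of momentum.

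\subsection{Addressing Heterogeneity with Capped Differences}
Heterogeneity can make $\nabla f_i(\theta)$ arbitrarily large, but smoothness controls $\nabla f_i(\theta)-\nabla f_i(\theta')$. After an initial phase, our clients therefore report only differences.
A plain average of these reports is not accurate enough when $\theta$ and $\theta'$ are far apart, because some clients are selected more often than others. We cap the number of reports per client.

For a multiple $r$ of $p$, the estimate $\Diff(\theta,\theta',r)$ is computed in a \emph{block} of $r$ rounds as follows. Put $n=\lceil rC/2\rceil$.
On each of its first $n$ selections in the block, a client reports the mean of $\lfloor J/2\rfloor$ fresh stochastic gradients at $\theta$ minus the mean of $\lfloor J/2\rfloor$ fresh stochastic gradients at $\theta'$. On later selections it reports nothing. The server sets
\begin{equation}\label{eq:diff}
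\Diff(\theta,\theta',r)=\frac{\text{sum of the reports}}{N\mu},\qquad \mu=\E\min\{X,n\},\quad X\sim\mathrm{Bin}(r/p,q).
\end{equation}
In a short block this behaves like a mini-batch average. In a long block almost every client reaches the cap, so almost all clients have exactly the same weight.

\subsection{Dyadic Look-Back Momentum (DLM)}
GHBM looks back by a fixed lag. At step $k\ge1$, DLM looks back by $\tau_k$, the largest power of two dividing $k$:
\begin{equation}\label{eq:dlm}
m^k=m^{k-\tau_k}+\Diff\big(\theta^k,\theta^{k-\tau_k},r_{\tau_k}\big),\qquad \theta^{k+1}=\theta^k-\eta\,m^k .
\end{equation}
This is a recursive momentum in the sense of SARAH, rather than a heavy-ball term. The index $k$ counts model updates, each of which takes several rounds. For $\tau\in\{1,2,4,\dots\}$ we set
\begin{equation}\label{eq:lengths}
\omega_\tau=\min\Big\{\frac{\tau}{\sqrt N},\frac{\sqrt N}{\tau}\Big\}^{1/2},\qquad
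r_\tau=p\Big\lceil\frac{b\,(\sqrt\tau+\tau\omega_\tau)}{p}\Big\rceil ,
\end{equation}
with parameters
\begin{equation}\label{eq:params}
b=\max\Big\{p,\ \frac{30\sqrt N}{S},\ \sqrt{\frac{\sigma^2T}{SJL\Delta}}\Big\},\qquad M=\Big\lceil\frac{T}{26b}\Big\rceil,\qquad\eta=\frac1{5L}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: DLM.} If $M=1$, return $\theta^0$. Otherwise:
\begin{enumerate}[noitemsep,leftmargin=*]
\item \emph{Warm-up.} Let $r_0=p\lfloor T/(2p)\rfloor$ and $n_0=\lceil r_0C/2\rceil$. During the first $r_0$ rounds, on each of its first $n_0$ selections, a client reports the mean of $J$ fresh stochastic gradients at $\theta^0$.
\item If some client was selected fewer than $n_0$ times, return $\theta^0$. Otherwise the warm-up \emph{succeeds}: let $m^0$ be the mean of the $Nn_0$ reports and $\theta^1=\theta^0-\eta m^0$.
\item For $k=1,\dots,M-1$, apply \eqref{eq:dlm}.
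\item Return $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{M-1}$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Discussion on the Lags.}
Under bounded variance alone, the noise of a difference does not shrink when its two points are close. With a constant lag of one, the noise of every step would stay in $m^k$.
With dyadic lags, $m^k$ contains at most one difference of each lag.
The term $b\sqrt\tau$ in \eqref{eq:lengths} makes the gradient noise of these differences a geometric series. The term $b\tau\omega_\tau$ does the same for the error due to client sampling.

\subsection{Communication and Memory of DLM}
A selected client receives two models and returns one vector, as in GHBM, and it stores nothing between rounds.
The server keeps one counter per client and $O(\log M)$ pairs $(\theta^j,m^j)$, namely those whose index is obtained by clearing low-order bits of $k$.
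It uses the reports only through their sums, which is the interface that secure aggregation provides. We make no formal privacy claim.

\section{Theoretical Discussion}
\begin{table}[t]
\centering
\caption{\textbf{Rates under arbitrary heterogeneity and bounded variance.} Each rate has the form $A\,L\Delta/T+\sqrt{L\Delta\sigma^2/(SJT)}$. The GHBM row is \eqref{eq:claimed} with $CT$ in place of $T$, the strongest version compatible with Corollary~\ref{cor:cyclic}. See Remark~\ref{rem:init} on initialization.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
Algorithm & Coefficient $A$ & Participation & Per-client vectors\\
\midrule
SCAFFOLD \citep{karimireddy2020} & $(N/S)^{2/3}$ & $p=1$ & yes\\
SCAFFOLD-M \citep{cheng2024} & $1+N^{2/3}/S$ & $p=1$ & yes\\
Ampl.\ SCAFFOLD \citep{crawshaw2024} & $N/S$ & any $p$ & yes\\
GHBM \citep{zaccone2025} & $N/S$ & $p=N/S$ & no\\
\midrule
\textbf{DLM} (Theorem~\ref{thm:upper}) & $p+\sqrt N/S$ & any $p$ & no\\
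\textbf{Lower bound} (Theorem~\ref{thm:lower}) & $p+\sqrt N/S$ & any $p$ & allowed\\
\bottomrule
\end{tabular}
\end{table}
We first bound the error of one block and of the momentum, and then state the upper and lower bounds. Table~\ref{tab:rates} compares them with earlier work. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}
\begin{assumption}[Bounded variance]\label{as:var}
Each stochastic gradient uses an independent sample and satisfies $\E\,\tilde g_i(\theta)=\nabla f_i(\theta)$ and $\E\nsq{\tilde g_i(\theta)-\nabla f_i(\theta)}\le\sigma^2$.
\end{assumption}
\begin{assumption}[Smoothness on average over clients]\label{as:smooth}
For all $\theta,\theta'$,
\[
\frac1N\sum_{i=1}^N\nsq{\nabla f_i(\theta)-\nabla f_i(\theta')}\le L^2\nsq{\theta-\theta'} .
\]
\end{assumption}
\begin{assumption}[Periodic participation]\label{as:part}
The cohort $\mathcal S^t$ is a uniformly random $S$-subset of the group with index $t$ modulo $p$, drawn independently of all other randomness.
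\end{assumption}
\begin{remark}
Assumption~\ref{as:smooth} holds if every $f_i$ is $L$-smooth, as \citet{zaccone2025} assume. It says nothing about the losses of individual samples.
Their cyclic participation is the case $p=N/S$ of Assumption~\ref{as:part}, and uniform sampling is the case $p=1$.
No bound on gradient dissimilarity is assumed, even at $\theta^0$.
\end{remark}

\subsection{Overcoming Heterogeneity without a Cyclic Order}
\paragraph{Bounding the Error of One Block.}
For $\lambda>0$ let $v(\lambda)=\min\{30/\lambda,\,(30/\lambda)^5\}$.
\begin{lemma}[Error of a capped difference]\label{lem:block}
Let Assumptions~\ref{as:var}--\ref{as:part} hold and $J\ge2$. Conditionally on the history before the block, $\Diff(\theta,\theta',r)$ has mean $\nabla f(\theta)-\nabla f(\theta')$, and its mean squared error is at most
\[
\frac{2v(rC)}{N}\,L^2\nsq{\theta-\theta'}+\frac{36\sigma^2}{rSJ}.
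\]
\end{lemma}
The first term decays like $1/(rS)$ until the block covers the population, and much faster afterwards. This faster decay is what allows arbitrarily long lags, so that the momentum never has to be restarted.

\paragraph{Bounding the Accumulated Error.}
\begin{lemma}[Error of the momentum]\label{lem:momentum}
Let Assumptions~\ref{as:var}--\ref{as:part} hold, $J\ge2$ and $M\ge2$. Then DLM uses at most $T$ rounds and, conditionally on a successful warm-up,
\[
\sum_{k=0}^{M-1}\E\nsq{m^k-\nabla f(\theta^k)}\le14L^2\eta^2\sum_{k=0}^{M-1}\E\nsq{m^k}+\frac{127M\sigma^2}{bSJ}.
\]
\end{lemma}
The first term is absorbed by the descent of $f$. The second is, up to a constant, the noise of $b$ rounds of fresh gradients from identical clients.

\subsection{Convergence Guarantees}
Define
\[
\Phi=\Big(p+\frac{\sqrt N}{S}\Big)\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{SJT}},\qquad
T_\star=\frac{p\ln N}{\ln\frac1{1-q}}\le\frac NS\ln N,
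\]
with $T_\star=0$ in the cyclic case $q=1$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:var}--\ref{as:part} hold, $J\ge2$ and $T\ge\max\{1,126\,T_\star\}$. Then DLM with parameters \eqref{eq:params} uses at most $T$ rounds and
\[
\E\nsq{\nabla f(\hat\theta)}\le\frac{266\,bL\Delta}{T}+\frac{127\sigma^2}{bSJ}\lesssim\Phi .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{as:part} hold, and let $J,T\ge1$, $L,\Delta>0$ and $\sigma\ge0$. For every algorithm there is an instance with initial gap at most $\Delta$, with every $f_i$ being $L$-smooth, and satisfying Assumption~\ref{as:var}, on which
\[
\E\nsq{\nabla f(\hat\theta)}\gtrsim\min\{L\Delta,\Phi\}.
\]
If $T\le T_\star$, there is such an instance with $\E\|\nabla f(\hat\theta)\|^2\ge L\Delta/2$.
\end{theorem}

\paragraph{Discussion.}
Returning $\theta^0$ always gives error at most $2L\Delta$. For $J\ge2$, the minimax error is therefore of order $L\Delta$ when $T\le T_\star$, and of order $\min\{L\Delta,\Phi\}$ when $T\ge126\,T_\star$.
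The costs of periodic availability and of client sampling add up. In particular, periodicity is free as long as $p\le\sqrt N/S$, and uniform cohorts of size $\sqrt N$ already give the optimization term of full participation.

\begin{remark}[Initialization]\label{rem:init}
SCAFFOLD-M starts by collecting a batch of gradients from all $N$ clients. If DLM may do the same, with $\lceil bSJ/N\rceil$ gradients per client in place of the warm-up, then Theorem~\ref{thm:upper} holds for every $T\ge1$. Indeed, the proof uses the warm-up only through the bound $\E\|m^0-\nabla f(\theta^0)\|^2\le\sigma^2/(bSJ)$ and through its probability of failure.
\end{remark}

\paragraph{Comparison with GHBM.}
Taking $p=1/C$ in the two theorems gives the following.
\begin{corollary}[Cyclic participation]\label{cor:cyclic}
Under cyclic participation, for all $T\ge1$ and $J\ge2$, the minimax value of $\E\|\nabla f(\hat\theta)\|^2$ is
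\[
\asymp\min\Big\{L\Delta,\ \frac{L\Delta}{CT}+\sqrt{\frac{L\Delta\sigma^2}{NJ\,CT}}\Big\}.
\]
\end{corollary}
Thus \eqref{eq:claimed} cannot hold with constants independent of $C$; see also Appendix~\ref{app:discussion}.
In this special case the upper bound was known \citep[regularized participation]{crawshaw2024}, and the new part is the lower bound on the first term.
At the other extreme, $p=1$, GHBM has no guarantee of this type at all.
\begin{proposition}[GHBM under uniform sampling]\label{prop:ghbm}
Let $p=1$, $S<N$ and $T\ge1$. There is a one-dimensional instance with $L$-smooth clients, gap $\Delta$ and $\sigma=0$ on which GHBM satisfies $\E|f'(\theta^t)|^2\ge L\Delta$ for every round $t\le T$ and every deterministic choice of its hyperparameters.
\end{proposition}
The obstruction is that GHBM weights a report without regard to who sent it. The counters of DLM supply this information. \citet{arjevani2020} study the value of knowing component indices in convex finite sums.

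\paragraph{Comparison with SCAFFOLD-M and Amplified SCAFFOLD.}
For $p=1$, Theorem~\ref{thm:upper} replaces $N^{2/3}$ by $\sqrt N$ without assuming smooth sample losses.
For general $p$, it improves on the coefficient $N/S$ by a factor of order $\min\{1/q,\sqrt N\}$. In both cases it also removes the control variates.

\paragraph{Local Steps and Connections to Finite-Sum Optimization.}
DLM spends its $J$ gradients on two mini-batches. Theorem~\ref{thm:lower} shows that, under these assumptions, no use of local steps does better in the worst case.
When component indices can be chosen freely, Remark~\ref{rem:init} with $p=S=1$ and $J=2$ gives $\E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ after
\[
O\big(N+\sqrt N\,L\Delta\,\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4}\big)
\]
stochastic gradients; the initialization takes at most $N+2b\le N+T$ of them when $M\ge2$. This is the sum of the lower bounds of \citet{peng2026} and \citet{arjevani2023}. The former list noisy finite-sum oracles as an open direction.

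\section{Conclusions}
We determined the minimax rate of non-convex FL under arbitrary heterogeneity and periodic participation, and showed that stateless clients attain it.
Our upper bound needs $J\ge2$ and knowledge of the problem parameters.
The term $p$ in the lower bound concerns groups fixed in advance, and we do not claim it when the error is averaged over a random grouping.
The results are theoretical. We have not evaluated DLM experimentally, and our worst-case bounds do not bear on the empirical performance reported for GHBM.

\appendix
\section{Additional Discussion}\label{app:discussion}
\paragraph{Notes on the Published Rate of GHBM.}
Two steps in the appendix of \citet{zaccone2025} lose a dependence on $\tau=1/C$.
At the end of the proof of their Lemma~4.10, the lag coefficient $2L^2\eta^2(\tau-1)$ becomes $2L^2\eta_l^2(\tau-1)$. This moves a constraint from the server learning rate $\eta$ to the local learning rate $\eta_l$.
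In the proof of their Lemma~B.4, the noise of the $\tau$-averaged pseudo-gradient is dropped from an inner product with the previous momentum error, although $\tau-1$ of its rounds have already entered that momentum.

Corollary~\ref{cor:cyclic} does not rely on these observations. Nor does instance-dependent tuning escape it. For $\sigma=0$, the only parameter of their theorem that depends on the instance beyond $L$ is $\eta_l$, which is only required to be small enough. Our hard family for the term $pL\Delta/T$ is finite, so one value of $\eta_l$ is admissible for all its members.

\section{Proofs}\label{app:proofs}
\subsection*{Preliminaries}
By Jensen's inequality, Assumption~\ref{as:smooth} makes $f$ an $L$-smooth function. Hence $\|\nabla f(\theta^0)\|^2\le2L\Delta$.
Sums over $\tau$ run over $\{1,2,4,\dots\}$. Since $(1-2^{-1/2})^{-1}<3.5$, and $\omega_\tau\le1$ decays with ratio $2^{-1/2}$ on each side of $\sqrt N$,
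\begin{equation}\label{eq:sums}
\sum_\tau\tau^{-1/2}\le3.5,\qquad\sum_\tau\omega_\tau\le7 .
\end{equation}

\subsection{Technical Lemmas}
\begin{lemma}[Capped counts]\label{lem:counts}
Consider a block of $r=Rp$ rounds, with $R\ge1$ an integer. Let $\lambda=rC=Rq$ and $n=\lceil\lambda/2\rceil$. Let $X_i$ be the number of selections of client $i$, and put $K_i=\min\{X_i,n\}$, $\mu=\E K_i$ and $V=\Var K_i$. Then:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\mu\ge\lambda/6$ and $V\le\mu^2v(\lambda)$;
\item the covariance matrix of $(K_1,\dots,K_N)$ has operator norm at most $2V$;
\item $\Prob(X_i<n)\le(1-q)^{R/14}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $X_i\sim\mathrm{Bin}(R,q)$, and $X_i<n$ implies $X_i<\lambda/2$.

(i) If $\lambda\le2$, then $n=1$ and $K_i$ is a Bernoulli variable with $\mu\ge1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge\lambda/3$. So $V/\mu^2\le3/\lambda\le v(\lambda)$.
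If $\lambda>2$, Cantelli's inequality gives $\Prob(X_i<n)\le\lambda/(\lambda+\lambda^2/4)\le2/3$, so $\mu\ge n/3\ge\lambda/6$. By the Chernoff bound,
\[
V\le\E(n-K_i)^2\le n^2\,\Prob(X_i<\lambda/2)\le9\mu^2e^{-\lambda/8}.
\]
Finally, $\sup_{\lambda>0}\lambda^ke^{-\lambda/8}=(8k/e)^k\le(3k)^k$. Taking $k=1$ and $k=5$ gives $9e^{-\lambda/8}\le v(\lambda)$.

(ii) If $q=1$, the counts are deterministic. Let $q<1$, so the group size $g=N/p$ exceeds $S$. Different groups are independent, and it suffices to consider one.
For distinct $i,i'$ in it, given $X_i=k$, the count $X_{i'}$ is a sum of independent $\mathrm{Bin}(k,\frac{S-1}{g-1})$ and $\mathrm{Bin}(R-k,\frac{S}{g-1})$ variables.
Thus $\E[K_{i'}\mid X_i]$ is a nonincreasing function of $X_i$, while $K_i$ is a nondecreasing one. By Chebyshev's association inequality, the common off-diagonal covariance $c$ is at most $0$.
The eigenvalues are $V+(g-1)c\le V$ and $V-c$. The former is nonnegative, so $V-c\le V+V/(g-1)\le2V$.

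(iii) If $q=1$, then $X_i=R\ge n$. Otherwise let $\kappa=\ln\frac1{1-q}$. The Chernoff bound gives $\Prob(X_i\le Rq/2)\le e^{-RI}$ with
\[
I=\Big(1-\frac q2\Big)\ln\frac{1-q/2}{1-q}-\frac q2\ln2 .
\]
The first logarithm is at least $\kappa/2$, because $1-q/2\ge\sqrt{1-q}$. Also $\kappa=\sum_{k\ge1}q^k/k\ge\sum_{k\ge1}q^k2^{1-k}=q/(1-q/2)$. Hence
$I\ge\frac{1-\ln2}{2}(1-\frac q2)\kappa\ge\frac{1-\ln 2}{4}\kappa\ge\kappa/14$.
\end{proof}

\subsection{Proofs of Main Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $d_i=\nabla f_i(\theta)-\nabla f_i(\theta')$. A report of client $i$ is $d_i$ plus a centred noise of variance at most $2\sigma^2/\lfloor J/2\rfloor\le6\sigma^2/J$. Writing $Z$ for the sum of these noises,
\[
\Diff(\theta,\theta',r)-\frac1N\sum_id_i=\frac1{N\mu}\sum_i(K_i-\mu)d_i+\frac{Z}{N\mu}.
\]
Given the cohorts, the noises are independent and centred. So the two terms on the right have mean zero and are uncorrelated.
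By Lemma~\ref{lem:counts}(ii), applied to each coordinate, the first has second moment at most
\[
\frac{2V}{N^2\mu^2}\sum_i\nsq{d_i}\le\frac{2v(rC)}{N}L^2\nsq{\theta-\theta'} .
\]
The expected number of reports is $N\mu\ge rS/6$. The second term therefore has second moment at most $6\sigma^2/(JN\mu)\le36\sigma^2/(rSJ)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:momentum}]
\emph{Number of rounds.} At most $(M-1)/\tau$ steps have lag $\tau$. By \eqref{eq:lengths}, \eqref{eq:sums} and $p\le b$, the blocks take at most
\[
(M-1)\sum_\tau\frac{b\sqrt\tau+b\tau\omega_\tau+p}{\tau}\le13b(M-1)\le T/2
\]
rounds. The warm-up takes $r_0\le T/2$ rounds.

\emph{Initial error.} Success of the warm-up depends only on the first $r_0$ cohorts. Conditioning on it changes neither the law of the samples nor that of later cohorts, and we do so from now on.
Let $e^k=m^k-\nabla f(\theta^k)$. Since $M\ge2$, we have $T>26b\ge26p$ and thus $r_0\ge T/3$. Every client has the same weight in $m^0$, so
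\begin{equation}\label{eq:e0}
\E\nsq{e^0}\le\frac{\sigma^2}{Nn_0J}\le\frac{2\sigma^2}{r_0SJ}\le\frac{6\sigma^2}{TSJ}\le\frac{\sigma^2}{bSJ}.
\end{equation}

\emph{Decomposition.} Let $\xi^k$ be the error of the block at step $k$, so that $e^k=e^{k-\tau_k}+\xi^k$.
By Lemma~\ref{lem:block} and induction, all iterates have finite second moments and $e^0,\xi^1,\xi^2,\dots$ are pairwise orthogonal in $L^2$.
The map $k\mapsto k-\tau_k$ clears the lowest nonzero bit of $k$. Hence $\xi^j$ occurs in $e^k$ exactly when $j\le k<j+\tau_j$, and
\begin{equation}\label{eq:tree}
\sum_{k=0}^{M-1}\E\nsq{e^k}\le M\,\E\nsq{e^0}+\sum_{j=1}^{M-1}\tau_j\,\E\nsq{\xi^j}.
\end{equation}

\emph{One lag.} Fix $\tau$ and let $x=\tau/\sqrt N$. Since $b\ge30\sqrt N/S$, we have $r_\tau C\ge30x\omega_\tau$.
If $x\le1$, this gives $v(r_\tau C)\le(x\omega_\tau)^{-1}=x^{-3/2}$. If $x\ge1$, it gives $v(r_\tau C)\le(x\omega_\tau)^{-5}=x^{-5/2}$. In both cases
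\[
\frac{\tau^2v(r_\tau C)}{N}=x^2v(r_\tau C)\le\omega_\tau .
\]
For $j$ with $\tau_j=\tau$, the Cauchy--Schwarz inequality gives $\|\theta^j-\theta^{j-\tau}\|^2\le\eta^2\tau\sum_{k=j-\tau}^{j-1}\|m^k\|^2$. By Lemma~\ref{lem:block} and $r_\tau\ge b\sqrt\tau$,
\[
\tau\,\E\nsq{\xi^j}\le2\omega_\tau L^2\eta^2\sum_{k=j-\tau}^{j-1}\E\nsq{m^k}+\frac{36\sqrt\tau\,\sigma^2}{bSJ}.
\]
There are at most $M/\tau$ such indices $j$, and their ranges of summation are disjoint. Therefore
\[
\sum_{j<M:\ \tau_j=\tau}\tau\,\E\nsq{\xi^j}\le2\omega_\tau L^2\eta^2\sum_{k=0}^{M-1}\E\nsq{m^k}+\frac{36M\sigma^2}{\sqrt\tau\,bSJ}.
\]
Sum over $\tau$ using \eqref{eq:sums}, and insert the result and \eqref{eq:e0} into \eqref{eq:tree}.
\end{proof}

\subsection{Convergence Proof}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $M=1$, then $T\le26b$ and $\|\nabla f(\theta^0)\|^2\le2L\Delta\le52bL\Delta/T$. Let $M\ge2$, and first condition on a successful warm-up. By smoothness and the identity $2\ip{y}{z}=\|y\|^2+\|z\|^2-\|y-z\|^2$,
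\[
f(\theta^{k+1})\le f(\theta^k)-\frac\eta2\nsq{\nabla f(\theta^k)}-\frac\eta2(1-L\eta)\nsq{m^k}+\frac\eta2\nsq{m^k-\nabla f(\theta^k)} .
\]
Sum over $k<M$ and apply Lemma~\ref{lem:momentum} with $L\eta=1/5$:
\[
\sum_{k=0}^{M-1}\E\nsq{\nabla f(\theta^k)}\le10L\Delta-\Big(\frac45-\frac{14}{25}\Big)\sum_{k=0}^{M-1}\E\nsq{m^k}+\frac{127M\sigma^2}{bSJ}.
\]
Since $M\ge T/(26b)$, the conditional error of $\hat\theta$ is at most $260bL\Delta/T+127\sigma^2/(bSJ)$.

The warm-up cannot fail if $q=1$. Otherwise let $\kappa=\ln\frac1{1-q}\ge q$ and $y=\kappa T/(84p)$.
By Lemma~\ref{lem:counts}(iii), $r_0\ge T/3$ and a union bound, it fails with probability at most $Ne^{-2y}$.
The condition $T\ge126\,T_\star$ gives $e^{-y}\le N^{-3/2}$. Also $e^{-y}\le1/y\le84N/(ST)$. The failure probability is thus at most $84\sqrt N/(ST)\le3b/T$.
On failure the output is $\theta^0$, which adds at most $6bL\Delta/T$ to the expected error. This proves the first inequality. The second follows by substituting $b$ from \eqref{eq:params}.
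\end{proof}

\subsection{Proofs of the Lower Bounds}
We take $\theta^0=0$. All instances have exact gradients, except the one for the noise term.

\begin{lemma}[An unseen client]\label{lem:unseen}
Let $\pi$ be the probability that some client is never selected in $T$ rounds. For every algorithm there is a one-dimensional instance with $L$-smooth clients and gap $\Delta$ on which $\E|f'(\hat\theta)|^2\ge\pi L\Delta$. Moreover, $\pi\ge1/2$ if $T\le T_\star$.
\end{lemma}
\begin{proof}
Let $\bar a=\sqrt{2L\Delta}$, let $\epsilon$ be a uniform sign, and let $\zeta\sim\mathcal N(0,I_N)$ have coordinate mean $\bar\zeta$. Put
\[
f_i(\theta)=\tfrac L2\theta^2+a_i\theta,\qquad a_i=\epsilon\bar a+B(\zeta_i-\bar\zeta).
\]
Then $f'(\theta)=L\theta+\epsilon\bar a$ and the gap is $\Delta$. Fix the seed and a sequence of cohorts that misses client $i$.
The output is a function of $(a_k)_{k\ne i}$. Given $\epsilon$, this vector is Gaussian with mean $\epsilon\bar a\mathbf 1$ and nonsingular covariance $B^2(I_{N-1}-\frac1N\mathbf 1\mathbf 1^\top)$.
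For $B$ large in terms of $N$ and $\bar a$, the two laws are within total variation distance $1/2$.
Since $\frac12(L\theta+\bar a)^2+\frac12(L\theta-\bar a)^2\ge\bar a^2$ for all $\theta$, the mean error is at least $\bar a^2/2=L\Delta$. Averaging over seed and cohorts, and then fixing $(\epsilon,\zeta)$, proves the first claim.

Let $1\le T\le T_\star$, so $q<1$, and let $U$ count the clients never selected. If the group of client $i$ is active in $R_i$ rounds, the mean of $R_i$ over clients is $T/p$. By convexity,
$\E U=\sum_i(1-q)^{R_i}\ge N(1-q)^{T/p}\ge1$.
Two clients of the active group are both missed in a round with probability at most $(1-q)^2$, and rounds are independent. So $\E U^2\le\E U+(\E U)^2$, and $\pi\ge(\E U)^2/\E U^2\ge1/2$.
\end{proof}

\paragraph{The Chain.}
Fix a smooth nondecreasing $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$.
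Take unit vectors $u_1,\dots,u_H\in\R^D$, a number $W\ge1$, and vectors $w_{i,j}\in\R^D$ such that
\begin{equation}\label{eq:shares}
\frac1N\sum_{i=1}^Nw_{i,j}=u_j,\qquad\|w_{i,j}\|\le W .
\end{equation}
For $x=(x_1,\dots,x_H)\in(\R^D)^H$, put $z_0=1$ and $z_j=\ip{u_j}{\rho(x_j)}\in(-1,1)$. For $1\le\ell\le H$ define
\[
h_i^{\ell}(x)=\frac12\nsq x-\sum_{j=1}^{\ell}\psi(z_{j-1})\big(1+\ip{w_{i,j}}{\rho(x_j)}\big).
\]
Let $h_i=h_i^H$, so that $h=\frac1N\sum_ih_i=\frac12\|x\|^2-\sum_{j=1}^H\psi(z_{j-1})(1+z_j)$. Since $\psi$ and $\psi'$ vanish on $(-\infty,1/4]$,
\begin{equation}\label{eq:trunc}
z_j\le1/4\ \text{ for all }j\ge\ell\quad\Longrightarrow\quad\nabla h_i(x)=\nabla h_i^\ell(x).
\end{equation}

\begin{lemma}[Properties of the chain]\label{lem:chain}
There are numerical constants $c_0,c_1>0$ such that (i) $h(0)-\inf h\le2H$; (ii) each $h_i$ is $c_1W$-smooth; (iii) $\|\nabla h(x)\|\ge c_0$ whenever $z_H\le1/2$.
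\end{lemma}
\begin{proof}
(i) We have $h(0)=-1$ and $h\ge-2H$.

(ii) For a unit vector $u$, let $\phi(y)=\ip u{\rho(y)}$ and $s=\sqrt{1+\|y\|^2}$. Then
\[
\nabla\phi=\frac1s\Big(I-\frac{yy^\top}{s^2}\Big)u,\qquad
\nabla^2\phi=-\frac{uy^\top+yu^\top+\ip uyI}{s^3}+\frac{3\ip uy\,yy^\top}{s^5}.
\]
Thus $|\phi|\le1$, $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le6$. By the product rule, the $j$-th summand of $h_i$ has Hessian of norm $O(W)$.
It involves only $x_{j-1}$ and $x_j$, so the summands with even $j$ act on disjoint variables, and so do those with odd $j$. The whole Hessian therefore has norm $O(W)$.

(iii) Let $j\ge1$ be the first index with $z_j\le1/2$, and write $y=x_j$ and $u=u_j$. As $\psi(z_{j-1})=1$, the gradient of $h$ in $x_j$ is
\[
G=y-\alpha\nabla\phi(y)=\Big(1+\frac{\alpha\ip uy}{s^3}\Big)y-\frac\alpha su,
\]
where $\alpha=1+\psi'(z_j)(1+z_{j+1})$ if $j<H$ and $\alpha=1$ if $j=H$. In both cases $\alpha\in[1,1+2\|\psi'\|_\infty]$.
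If $G=0$, then $y=tu$ for some real $t$, and $t(1+t^2)^{3/2}=\alpha\ge1$. But $\phi(y)\le1/2$ gives $t\le1/\sqrt3$, so $t(1+t^2)^{3/2}\le8/9$. Hence $G\ne0$ for all such $\alpha$ and all $y$ with $\phi(y)\le1/2$.
Now $\|G\|$ is one fixed continuous function of the three reals $\alpha$, $\ip uy$ and $\|y-\ip uyu\|$. The constraints on them define a closed set, and $\|G\|\ge\|y\|-\alpha$. By compactness, $\|G\|$ is bounded below by a positive constant that depends only on $\psi$.
\end{proof}

\paragraph{Truncated Runs.}
Draw $u_1,\dots,u_H$ independently and uniformly from $\{\pm D^{-1/2}\}^D$, and let each $w_{i,j}$ be a fixed function of $u_j$ satisfying \eqref{eq:shares}. The instance is
\[
f_i(\theta)=\frac{\Delta}{2H}\,h_i(\theta/\gamma),\qquad\gamma^2=\frac{c_1W\Delta}{2HL}.
\]
By Lemma~\ref{lem:chain}, each $f_i$ is $L$-smooth, the gap is at most $\Delta$, and
\begin{equation}\label{eq:large}
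z_H(\theta/\gamma)\le1/2\quad\Longrightarrow\quad\nsq{\nabla f(\theta)}\ge\frac{c_0^2L\Delta}{2c_1HW}.
\end{equation}
The scaling is deterministic, so we may regard the algorithm as querying the functions $h_i$.
Fix its seed and the cohorts. Assign a \emph{level} $\ell(t,i)\in\{1,\dots,H\}$ to the queries of each client $i\in\mathcal S^t$ in round $t$, and assign level $H$ to the output.
In the \emph{truncated run}, these queries are answered with $\nabla h_i^{\ell(t,i)}$.
Call the levels \emph{admissible} if, in the truncated run, every query or output of level $\ell$ is a function of $u_1,\dots,u_{\ell-1}$ and of a fixed set of at most $D/64$ coordinates of $u_\ell$.

\begin{lemma}[Hiding]\label{lem:hiding}
Let $D\ge128\ln(2H(SJT+1))$. If admissible levels exist for every seed and every possible sequence of cohorts, then for some $u_1,\dots,u_H$ we have $\E\|\nabla f(\hat\theta)\|^2\gtrsim L\Delta/(HW)$.
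\end{lemma}
\begin{proof}
Fix the seed and the cohorts. Let $x$ be a query or output of level $\ell$ in the truncated run, and let $j\ge\ell$.
The coordinates of $u_j$ on which $x$ may depend have norm at most $1/8$, so they contribute at most $1/8$ to $z_j(x)$.
The remaining coordinates are independent of $x$. Given $x$, they contribute a sum of independent signs whose squared coefficients add up to at most $1/D$. By Hoeffding's inequality, this exceeds $1/8$ with probability at most $e^{-D/128}$.

There are at most $H(SJT+1)$ pairs $(x,j)$. So with probability at least $1/2$, all of them satisfy $z_j(x)\le1/4$.
On this event, \eqref{eq:trunc} and induction over the queries show that the true run coincides with the truncated run. Then \eqref{eq:large} applies to the output.
Average over seed and cohorts, and then fix the $u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
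The last claim is Lemma~\ref{lem:unseen}. For the first, $\Phi$ is a sum of three terms, and it suffices to prove the bound with $\Phi$ replaced by each of them.

\emph{The term $pL\Delta/T$.} We split the clients into sets $A_1,A_0$ of size at least $N/3$, and the rounds into consecutive \emph{phases} $1,2,\dots$.
If $p=1$, take any such split and let each round be a phase.
If $p\ge2$, let $A_1$ consist of the first $\lfloor p/2\rfloor$ groups, and cut each period into its first $\lfloor p/2\rfloor$ rounds and the rest. Then only clients of $A_{k\bmod2}$ are selected in phase $k$.
Let $H$ be one more than the phase of round $T$, so $H\le2T/p+3$. Put
\[
w_{i,j}=\frac{N}{|A_{j\bmod2}|}\,u_j\ \text{ if }i\in A_{j\bmod2},\qquad w_{i,j}=0\ \text{ otherwise}.
\]
Then \eqref{eq:shares} holds with $W=3$. In phase $k$, give client $i$ the unique level $\ell\in\{k,k+1\}$ with $w_{i,\ell}=0$. The function $h_i^\ell$ then involves only $u_1,\dots,u_{\ell-1}$.
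By induction, all queries and answers of the truncated run up to the end of phase $k$ are functions of $u_1,\dots,u_k$. This gives the required property for the queries of level $k+1$ and for the output.
Level $k$ occurs in phase $k$ only if $p=1$. The client then sees only earlier phases and its own answers, so its queries are functions of $u_1,\dots,u_{k-1}$.
The levels are admissible, and Lemma~\ref{lem:hiding} gives error $\gtrsim L\Delta\min\{1,p/T\}$.

\emph{The term $\sqrt NL\Delta/(ST)$.} If $N<64S$, then $\sqrt N/S\le8\le8p$ and the previous case suffices.
If $ST<N$, some client is always missed and Lemma~\ref{lem:unseen} gives error $L\Delta$.
Otherwise let $\nu=\lfloor N/(64S)\rfloor$, so that $N/(128S)\le\nu\le T$, and let
\[
H=\lceil T/\nu\rceil+1\le3T/\nu\le384\,ST/N .
\]
Take $D$ to be a large multiple of $N$ and split the $D$ coordinates into $N$ equal shares. Let $P_i$ be the projection on the $i$-th share, and put $w_{i,j}=NP_iu_j$. Then \eqref{eq:shares} holds with $W=\sqrt N$.
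Give every client in round $t$ the level $\lceil t/\nu\rceil$. The function $h_i^\ell$ involves only $u_1,\dots,u_{\ell-1}$ and $P_iu_\ell$.
At most $\nu S\le N/64$ clients are selected in the rounds of level $\ell$. By induction, all queries and answers in those rounds are functions of $u_1,\dots,u_{\ell-1}$ and of these clients' shares of $u_\ell$, which make up at most $D/64$ coordinates. The output is a function of $u_1,\dots,u_{H-1}$.
The levels are admissible, and Lemma~\ref{lem:hiding} gives error $\gtrsim L\Delta/(H\sqrt N)\gtrsim\sqrt NL\Delta/(ST)$.

\emph{The noise term.} Let $\sigma>0$. We use Theorem~3 of \citet{arjevani2023}. It states that there are numerical $c,c'>0$ with the following property. For $\varepsilon\le c'\sqrt{L\Delta}$ there is a distribution over $L$-smooth functions $F$ with gap at most $\Delta$, with an unbiased oracle of variance at most $\sigma^2$, on which every randomized algorithm needs at least $cL\Delta\sigma^2\varepsilon^{-4}$ queries to reach a query point $x$ with $\E\|\nabla F(x)\|\le\varepsilon$.
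Give every client this function and oracle. Counting the output as a query, a federated algorithm makes at most $2SJT$ queries. Choose
\[
\varepsilon^2=c''\min\big\{L\Delta,\sqrt{L\Delta\sigma^2/(SJT)}\big\}
\]
with a numerical $c''$ so small that $\varepsilon\le c'\sqrt{L\Delta}$ and $cL\Delta\sigma^2\varepsilon^{-4}>2SJT$. Then $\E\|\nabla f(\hat\theta)\|>\varepsilon$ for some $F$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ghbm}]
In GHBM, a selected client starts from $\theta^{t-1}$ and takes $J$ steps
\[
\theta_i\leftarrow\theta_i-\eta_l\tilde g_i(\theta_i)+\frac{\beta}{\tau J}\big(\theta^{t-1}-\theta^{t-\tau-1}\big),
\]
where $\theta^t=\theta^0=0$ for $t\le0$. The server moves by a multiple of the mean displacement of the cohort.
Let $f_i(\theta)=\frac L2\theta^2+a_i\theta$, where the $a_i$ have mean $\bar a=\sqrt{2L\Delta}$. The cohort means $Y_t=\frac1S\sum_{i\in\mathcal S^t}a_i$ are i.i.d., with mean $\bar a$ and variance
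\[
V=\frac{N-S}{S(N-1)}\cdot\frac1N\sum_i(a_i-\bar a)^2 .
\]
Since $S<N$, we can choose the $a_i$ so that $V=T\bar a^2$.
The final model of client $i$ is linear in $a_i$ and in past server models, with coefficients that do not depend on $i$. By induction, $L\theta^t=-\sum_{k=1}^t\alpha_kY_k$ for deterministic numbers $\alpha_k$, which may depend on $t$. With $\alpha=\sum_k\alpha_k$ we have $\sum_k\alpha_k^2\ge\alpha^2/T$, and so
\[
\E|f'(\theta^t)|^2=(1-\alpha)^2\bar a^2+V\sum_k\alpha_k^2\ge\big((1-\alpha)^2+\alpha^2\big)\bar a^2\ge L\Delta.\qedhere
\]
\end{proof}

\end{document}
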